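# Hereditary Faithfulness in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based local learning computes optimal Bayesian networks on many subsets of the variables, but it assumes faithfulness only for the full set. In this paper, we ask which networks pass this assumption on to all of their subsets. We show that every marginal has a perfect map if and only if the network avoids one kind of configuration, a generalized w-structure. This identifies the largest class of Bayesian network independence models that is closed under marginalization, and it gives a polynomial-time test for a property of $2^n$ marginals. The same networks are exactly those whose optimal networks on subsets never have spurious edges in the limit and never depend on the scoring criterion. We also determine the largest class that is closed under both marginalization and conditioning. Finally, we show that local versions of the question are harder than the global one: it becomes NP-hard if we consider only subsets up to a given size, or only the edges at one target variable.

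## 1 INTRODUCTION

A directed acyclic graph (DAG) is a perfect map of a distribution if it expresses exactly the conditional independencies of the distribution. Most large-sample guarantees in structure learning start from the assumption that such a DAG exists. Under this assumption, all reasonable scoring criteria eventually select the same equivalence class.

Local learning puts this assumption under strain. The SLL algorithm of Niinimäki and Parviainen (2012) searches for the neighbors of a target by repeatedly calling a subroutine, OPTIMALNETWORK, that returns a highest scoring DAG on a subset of the nodes. Later algorithms use the same subroutine (Gao and Ji, 2017). The subsets depend on an arbitrary processing order, and the nodes outside the current subset act as hidden variables. Thus, the subroutine may be fitting a distribution that has no perfect map. It is natural to ask for which networks this can never happen.

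It is well known that DAG models are not closed under marginalization or conditioning. Chickering and Meek (2002) study score-based learning on two standard examples, the w-structure and the selection four-cycle. The usual remedy is to enlarge the model class, for instance to ancestral graphs (Richardson and Spirtes, 2002). There are also criteria for whether one given model has a perfect DAG. Pearl and Wermuth (1994) treat bidirected graphs, and Sadeghi (2011, Theorem 3) treats maximal ancestral graphs; see also Zhang and Spirtes (2005) and Evans (2023, Proposition 4.1). In all these results the hidden set is fixed, so answering our question with them takes exponentially many checks. To our knowledge, the DAGs that withstand every choice of hidden set have not been characterized before.

We characterize these DAGs and recognize them in polynomial time. Suitably generalized, the w-structure turns out to be the only obstacle under marginalization, and the four-cycle is the only additional obstacle under conditioning. The generalization is necessary, because the two colliders of a w-structure may be linked without any hidden common cause. As an application, we prove the conjecture of Niinimäki and Parviainen on the neighbor phase of SLL for all networks in the class. We then show that two local versions of the question are NP-hard.

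## 2 PRELIMINARIES

### 2.1 BAYESIAN NETWORKS

Let $A$ be a DAG on a set $N$ of $n$ nodes. We write $uv$ for an arc from $u$ to $v$, $A_v$ for the parents of $v$, and $F_v=A_v\cup\{v\}$ for the *family* of $v$. The set $\mathrm{An}(T)$ consists of $T$ and all ancestors of its nodes. A set $W$ is *ancestral* if $\mathrm{An}(W)=W$. The *moral graph* $M(W)$ of an ancestral set $W$ is the undirected graph on $W$ formed by the cliques $F_v$, $v\in W$.

We use two standard facts.

1. The sets $X$ and $Y$ are d-separated by $S$ if and only if $S$ separates them in $M(\mathrm{An}(X\cup Y\cup S))$ (Lauritzen et al., 1990).
2. Fix a topological order of a DAG $B$. Suppose that for each node $v$, the set $B_v$ d-separates $v$ from its other predecessors in a second DAG $B'$. Then every d-separation of $B$ holds in $B'$ (Verma and Pearl, 1988).

To *eliminate* a node of an undirected graph, we join its neighbors pairwise and delete it. This preserves all separation statements among the remaining nodes.

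A DAG *contains* a distribution if each of its d-separations is a conditional independence of the distribution. It is a *perfect map* if the converse holds too. We denote the marginal of a distribution $p$ on $Z$ by $p[Z]$. Two nodes of $Z$ are *separable in $Z$* if they are conditionally independent given some set of other nodes of $Z$. An edge of a DAG on $Z$ is *spurious* if its ends are separable in $Z$. A DAG that contains $p[Z]$ must join every inseparable pair, and a perfect map has no spurious edges.

### 2.2 OPTIMAL NETWORKS ON SUBSETS

We adopt the two assumptions of Niinimäki and Parviainen (2012), for variables with finite domains. "In the limit" means with probability tending to one as the sample size $m$ grows.

**Assumption 1.** *The data are $m$ independent samples from a distribution $p$ that has the perfect map $A$.*

**Assumption 2.** *The scoring criterion is score equivalent and locally consistent. That is, Markov equivalent DAGs get equal scores, and in the limit, adding an arc $uv$ to a DAG $B$ lowers the score if $u$ and $v$ are independent given $B_v$ and raises it otherwise.*

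A DAG is *inclusion optimal* for $p[Z]$ if it contains $p[Z]$ and no DAG with a strictly larger set of d-separations does. If $p[Z]$ has a perfect map, then its inclusion optimal DAGs are exactly its perfect maps.

**Lemma 3** (Chickering and Meek (2002), Corollary 5 and Proposition 1). *Let $Z\subseteq N$. In the limit, every equivalence class on $Z$ whose score cannot be improved by adding or deleting one arc in a member is inclusion optimal for $p[Z]$. In particular, this holds for the optimal network on $Z$.*

The next lemma shows that any one spurious edge can be avoided by a suitable criterion.

**Lemma 4.** *If $u$ and $v$ are separable in $Z$, then there is a decomposable criterion satisfying Assumption 2 whose optimal network on $Z$ does not join $u$ and $v$ in the limit.*

*Proof.* Take the BIC score and subtract $\sqrt m$ whenever $u$ and $v$ are adjacent. This criterion is decomposable and score equivalent. Adding an arc changes the maximized log-likelihood by $O_p(1)$ if the corresponding independence holds and by $\Theta(m)$ otherwise, so it is locally consistent.

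Let $S\subseteq Z$ separate $u$ and $v$. Take a complete DAG on $Z$ whose order begins with $S,u,v$, and delete $uv$. The result contains $p[Z]$, and by Lemma 3 so does the optimal network. Their BIC scores therefore differ by $O_p(\log m)$, so the optimal network cannot pay the penalty $\sqrt m$. □

### 2.3 HEREDITARY FAITHFULNESS PROBLEM

We call a set $Z\subseteq N$ *perfect* if $p[Z]$ has a perfect map. We call $A$ *hereditary* if all subsets of $N$ are perfect. The problem is to decide whether a given DAG is hereditary.

These notions depend only on the d-separations of $A$. They apply to every DAG, since every DAG is a perfect map of some discrete distribution (Meek, 1995). A perfect map of a marginal of a hereditary DAG is again hereditary. Hence the hereditary DAGs represent the largest class of DAG independence models that is closed under marginalization.

## 3 HEREDITARY NETWORKS

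In this section, we first define the obstacle and show that it yields an imperfect set. We then show that, in its absence, nodes can be removed one at a time. Finally, we consider the consequences for local learning and the time needed to test the condition.

### 3.1 FINDING AN IMPERFECT SET

**Definition 5.** Let $W$ be an ancestral set, and let $a$ and $b$ be distinct nodes outside $W$ whose parents are in $W$. A tuple $(x,a,P,b,y)$ is a *w-structure* with *base* $W$ and *bridge* $P$ if

1. $x\in A_a\setminus A_b$ and $y\in A_b\setminus A_a$;
2. $P$ is a path in $M(W)$, possibly a single node, from a parent of $a$ to a parent of $b$;
3. no node of $P$ equals $x$ or $y$ or is adjacent to either of them in $M(W)$.

The w-structure is *reduced* if $W=\mathrm{An}(\{a,b\})\setminus\{a,b\}$.

```
 (i)  x     h     y        (ii)  r       s
       \   / \   /               | \   / |
         a     b                 |   z   |
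                                 |  / \  |
                                 | x   y |
                                 |/     \|
                                 a       b
```

Figure 1: Two DAGs with a w-structure. All arcs point downwards. The bridge is $h$ in (i) and $r,s$ in (ii).

Figure 1(i) is the example of Chickering and Meek (2002), whose name we borrow. Figure 1(ii) shows why the definition needs the moral graph. Its only bridge consists of two independent roots, and hiding them creates no hidden common cause of $a$ and $b$.

Arbitrary bases are convenient in the induction below, whereas reduced w-structures are easy to search for. The next lemma lets us use both.

**Lemma 6.** *If $A$ has a w-structure whose bridge lies in a set $L$, then it has a reduced one whose bridge lies in $L$.*

*Proof.* Among the w-structures with bridge in $L$, choose one with the smallest base $W$, and subject to that, with the shortest bridge $P=u_1,\dots,u_k$. Then $P$ is chordless and $u_1$ is its only node in $A_a$.

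Suppose that the w-structure is not reduced, and let $s$ be a topologically last node of $W\setminus\mathrm{An}(\{a,b\})$. Then $s$ has no child in $W\cup\{a,b\}$. Thus $W'=W\setminus\{s\}$ is ancestral and contains the parents of $a$, $b$ and $s$. The neighbors of $s$ in $M(W)$ form a clique, so $s$ is not an inner node of $P$. Hence $P\subseteq W'$.

By the choice of $W$, some edge of $P$ is missing from $M(W')$. Let $u_iu_{i+1}$ be the first one. Both of its ends are parents of $s$. We have $x\notin A_s$, because $x$ is not adjacent to $u_i$. Moreover, $u_{i+1}\notin A_a$, and $u_{i+1}$ is adjacent to none of $u_1,\dots,u_i$ in $M(W')$. So $(x,a,(u_1,\dots,u_i),s,u_{i+1})$ is a w-structure with the smaller base $W'$, a contradiction. □

**Lemma 7.** *Let $(x,a,P,b,y)$ be a reduced w-structure with base $W$. Let $Z$ avoid $P$ and contain $x,a,b,y$ and all neighbors of $x$ and $y$ in $M(W)$. Then the pairs $\{x,b\}$ and $\{y,a\}$ are separable in $Z$, but every DAG that contains $p[Z]$ joins at least one of them. In particular, $Z$ is imperfect.*

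*Proof.* Since $x\notin A_b$, the node $x$ has the same neighbors in $M(W\cup\{b\})$ as in $M(W)$. These neighbors lie in $Z$ and d-separate $x$ from $b$. The pair $\{y,a\}$ is symmetric.

Suppose that $B$ contains $p[Z]$ and joins neither pair. Every ancestral set that contains $a$ and $b$ also contains $W$, so its moral graph has the paths $a,P,b$ and $x,P,b$. The first path shows that $a$ and $b$ are inseparable in $Z$. Thus $x,a,b,y$ is a path in the skeleton of $B$.

Some set $S\subseteq Z$ d-separates $x$ and $b$ in $B$, and hence in $A$. The second path shows that $a\notin S$. Therefore $(x,a,b)$ is a v-structure of $B$, and $ba\in B$. By symmetry $ab\in B$, a contradiction. □

### 3.2 REMOVING ONE NODE

Fix a node $h$ and let $C$ be the set of its children. When $h$ is hidden, a child $c\in C$ becomes inseparable from every node of

$$R(c)=\Big(A_h\cup\bigcup_{d\in C\cap \mathrm{An}(c)}A_d\Big)\setminus\big(C\cup\{h\}\big).$$

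Note that $R(d)\subseteq R(c)$ if $d\in C$ is an ancestor of $c$. The idea is to order the children by these sets.

**Lemma 8.** *If the single node $h$ is not a bridge, then the sets $R(c)$, $c\in C$, form a chain under inclusion.*

*Proof.* Suppose that $x\in R(c)\setminus R(d)$ and $y\in R(d)\setminus R(c)$. Then $x,y\notin F_h\cup C$. Let $a$ be a topologically first child of $x$ in $C\cap\mathrm{An}(c)$, and let $b$ be a topologically first child of $y$ in $C\cap\mathrm{An}(d)$. Then $x\in R(a)\setminus R(b)$ and $y\in R(b)\setminus R(a)$. It follows that $x\notin A_b$ and $y\notin A_a$, and that neither of $a$ and $b$ is an ancestor of the other.

The set $W=\mathrm{An}(\{a,b\})\setminus\{a,b\}$ is therefore ancestral. A common child of $x$ and $h$ in $W$ would be either a proper ancestor of $a$, against the choice of $a$, or an ancestor of $b$, against $x\notin R(b)$. So $x$ is not adjacent to $h$ in $M(W)$, and by symmetry neither is $y$. Thus $(x,a,h,b,y)$ is a w-structure. □

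Algorithm 1 uses the chain to remove $h$. This is node removal by arc reversals (Shachter, 1986), carried out in an order that loses no independencies.

**Algorithm 1** REMOVENODE
**Input:** DAG $A$ on $N$, a node $h$ that is not a bridge by itself.
**Output:** DAG $A'$ on $N\setminus\{h\}$.

1. Sort the children of $h$ as $c_1,\dots,c_k$ by increasing $|R(c)|$, breaking ties by a topological order of $A$.
2. $K_0\leftarrow A_h$
3. **for** $i=1,\dots,k$: $K_i\leftarrow R(c_i)\cup\{c_1,\dots,c_i\}$ and $A'_{c_i}\leftarrow K_i\setminus\{c_i\}$
4. **for** all other $v\ne h$: $A'_v\leftarrow A_v$
5. **return** $A'$

The sets $R(c_i)$ increase with $i$, and ancestors precede their descendants in the list. Therefore

$$K_i\cup\{h\}=F_h\cup F_{c_1}\cup\dots\cup F_{c_i}\qquad(0\le i\le k).\tag{1}$$

In particular, $A'$ keeps every arc of $A$ that does not touch $h$. We write $\mathrm{An}'$ and $M'$ for ancestors and moral graphs in $A'$.

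**Lemma 9.** *Algorithm 1 returns a perfect map of $p[N\setminus\{h\}]$.*

*Proof.* Each arc of $A'$ either leads from a node to one of its proper descendants in $A$, or is an arc $c_jc_i$ with $j<i$. So the indices of the nodes of $C$ increase along directed walks in $A'$. A directed cycle would thus avoid $C$ and be a cycle of $A$. Hence $A'$ is acyclic.

Consider a d-separation statement, let $T\subseteq N\setminus\{h\}$ be the set of nodes it mentions, and let $W=\mathrm{An}(T)$. If $W$ avoids $C$, then $\mathrm{An}'(T)=W$ and $M'(W)=M(W)$.

Otherwise, let $i$ be the largest index with $c_i\in W$. Then $W$ contains $h$ and $R(c_i)$. The set $W'=(W\setminus\{h\})\cup\{c_1,\dots,c_i\}$ is ancestral in $A'$. It equals $\mathrm{An}'(T)$, because directed paths through $h$ have shortcuts in $A'$ and $c_1,\dots,c_{i-1}$ are parents of $c_i$.

The graphs $M(W)$ and $M'(W')$ share the cliques $F_v$ for $v\in W\setminus(C\cup\{h\})$. The other cliques of $M(W)$ all contain $h$. The neighbors of $h$ include $R(c_i)$ and $C\cap W$, so by (1) they are exactly $K_i\cap W$. Eliminating $h$ thus leaves the shared cliques and the clique $K_i\cap W$.

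The graph $M'(W')$ consists of the shared cliques and the clique $K_i$. The nodes of $W'\setminus W$ occur only in $K_i$, so eliminating them leaves the same graph as before. No node of $T$ was eliminated, so the statement holds in $A$ if and only if it holds in $A'$. □

To repeat the step, we need to know that the new arcs do not create an obstacle where there was none.

**Lemma 10.** *If $A'$ has a w-structure with bridge $P$, then $A$ has a w-structure whose bridge lies in $P\cup\{h\}$.*

*Proof.* Let $(x,a,P,b,y)$ be a w-structure of $A'$ with base $W'$. The nodes of $C$ are pairwise adjacent in $A'$, whereas $a$ and $b$ are not. By symmetry we may assume that $b\notin C$, so that $A'_b=A_b$.

Since $W'$ is ancestral in $A'$, we have $W'\cap C=\{c_1,\dots,c_i\}$ for some $i\ge0$. If $i=0$, then $W'$ is ancestral in $A$ and $M(W')=M'(W')$. If in addition $a\notin C$, the same tuple is a w-structure of $A$.

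Assume from now on that $i\ge1$ or $a\in C$. Then $A_h\subseteq W'$, and so $W=W'\cup\{h\}$ is ancestral in $A$ and contains $A_a\cup A_b$. Write $K=K_i$. By (1), the following hold.

- The neighbors of $h$ in $M(W)$ are the nodes of $K$.
- The graphs $M(W)$ and $M'(W')$ differ only in edges with both ends in $K\cup\{h\}$.
- If $i\ge1$, then $K$ is a clique of $M'(W')$.
- If $a\in C$, then $a=c_{i+1}$ and $A'_a=(K\cup A_a)\setminus\{h\}$.

Note that $y\notin A_a$, since $A_a\setminus\{h\}\subseteq A'_a$. There are three cases.

*Case 1: $P$ avoids $K$.* The nodes of $P$ have the same neighbors in both graphs, and $P$ starts in $A_a$. If $a\notin C$, the same tuple is a w-structure of $A$ with base $W$. If $a\in C$, then $(h,a,P,b,y)$ is one.

*Case 2: $P$ meets $K$, and $x,y\notin K$.* Now $x$ and $y$ have the same neighbors in both graphs, and $x\in A_a$. The set $P\cup\{h\}$ is connected in $M(W)$, because any lost edge of $P$ can be replaced by a detour through $h$. It contains a parent of $b$. It also contains a parent of $a$, namely $h$ if $a\in C$ and the first node of $P$ otherwise. A path between these two parents inside $P\cup\{h\}$ is a bridge for $x,a,b,y$ with base $W$.

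*Case 3: $P$ meets $K$, and $x$ or $y$ is in $K$.* Then $K$ is not a clique of $M'(W')$. Hence $i=0$, $a=c_1$, and $K=A_h\subseteq A'_a$. It follows that $y\notin A_h$ and $x\in A_h$. Let $P'$ be a final segment of $P$ that starts in $A_h$. Then $(x,h,P',b,y)$ is a w-structure of $A$ with base $W'$. □

### 3.3 THE CHARACTERIZATION

We first state the result for the case where only the nodes of a set $L$ may be hidden.

**Theorem 11.** *Let $L\subseteq N$. All sets $Z\supseteq N\setminus L$ are perfect if and only if $A$ has no w-structure whose bridge lies in $L$.*

*Proof.* If there is such a w-structure, we may take it to be reduced by Lemma 6. Then $N\setminus P$ is imperfect by Lemma 7.

For the converse we use induction on $|N\setminus Z|$, the case $Z=N$ being trivial. Choose $h\in N\setminus Z\subseteq L$. By Lemmas 8 and 9, Algorithm 1 gives a perfect map $A'$ of $p[N\setminus\{h\}]$. By Lemma 10, no bridge of $A'$ lies in $L\setminus\{h\}$. The induction hypothesis for $A'$ shows that $Z$ is perfect. □

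The following theorem summarizes the consequences. Let $\beta$ be the size of the largest Markov blanket in $A$.

**Theorem 12.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *$A$ is hereditary.*
2. *$A$ has no w-structure.*
3. *Every set of at most $2\beta$ nodes is perfect.*
4. *For every $Z$, the optimal network on $Z$ has no spurious edges in the limit.*
5. *For every $Z$, any two criteria satisfying Assumption 2 give Markov equivalent optimal networks on $Z$ in the limit.*

*Proof.* Theorem 11 with $L=N$ shows that statements 1 and 2 are equivalent. Statement 1 implies statement 3 trivially, and it implies statements 4 and 5 by Lemma 3.

Suppose that statement 2 fails. Take a reduced w-structure and the smallest set $Z$ allowed in Lemma 7. The Markov blanket of $x$ contains the neighbors of $x$ in $M(W)$ and two further nodes, namely $a$ and the first node of $P$. The same count applies to $y$, so $|Z|\le 4+2(\beta-2)=2\beta$. Thus statement 3 fails.

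By Lemmas 3 and 7, the optimal network on $Z$ has one of the spurious edges $\{x,b\}$ and $\{y,a\}$, so statement 4 fails. By Lemma 4, one criterion avoids the first edge and another avoids the second. Their optimal networks have different skeletons, so statement 5 fails. □

The proof shows that an imperfect set can always be found among two nodes and their Markov blankets. The bound $2\beta$ has the right order of magnitude. To see this, add to Figure 1(i) a complete DAG on $k$ new nodes, each a parent of all five old nodes. The w-structure remains, and $\beta=k+4$. If $Z$ omits a new node, then no pair is separable in $Z$. So every imperfect set contains all $k$ new nodes.

In a reduced w-structure, $a$ and $b$ are centers of v-structures and neither is an ancestor of the other. They also have a common ancestor, since otherwise $M(W)$ would have no path between their parents. Hence a DAG is hereditary whenever the centers of its v-structures lie on one directed path, as in the ASIA network.

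On the other hand, the CHILD network from the experiments of Niinimäki and Parviainen (2012) has the w-structure

DuctFlow → HypDistrib ← CardiacMixing → HypoxiaInO2 ← LungParench.

The four outer nodes together with Disease form an imperfect set.

We now return to SLL. Its first phase maintains a set $H(t)$ of potential neighbors of the target $t$. It takes the other nodes $v$ one at a time, computes an optimal network on $\{t,v\}\cup H(t)$, and replaces $H(t)$ by the neighbors of $t$ in that network. Niinimäki and Parviainen (2012, Conjecture 5) conjecture that no node of the final set can be separated from $t$ by a set of true neighbors of $t$.

**Corollary 13.** *Suppose that every bridge of $A$ contains $t$ or a neighbor of $t$. Then the conjecture holds at $t$ in the limit, for every processing order. In particular, on a hereditary network SLL with symmetry correction finds the exact neighbors of every target in the limit.*

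*Proof.* By Lemma 3, a true neighbor is never discarded. So the set $Z$ of the last call contains $t$ and all its neighbors, and it is perfect by Theorem 11. By Lemma 3, the last network is a perfect map of $p[Z]$, so the neighbors of $t$ in it are inseparable from $t$ in $Z$. The final claim is Lemma 6 of Niinimäki and Parviainen (2012), which derives the exactness of the symmetry correction from the conjecture. □

### 3.4 TIME AND SPACE REQUIREMENT

By Lemma 6, it suffices to search for reduced w-structures. Their base is determined by $a$ and $b$, so we can guess two arcs and look for a bridge. Algorithm 2 does this.

**Algorithm 2** FINDIMPERFECTSET
**Input:** DAG $A$.
**Output:** An imperfect set, or "hereditary".

1. **for all** arcs $xa$ and $yb$ such that $x\notin A_b$, $y\notin A_a$, $a\notin\mathrm{An}(b)$ and $b\notin\mathrm{An}(a)$:
   - $W\leftarrow\mathrm{An}(\{a,b\})\setminus\{a,b\}$
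   - $X\leftarrow$ the nodes $x$ and $y$ and their neighbors in $M(W)$
   - **if** $M(W)-X$ has a path from $A_a$ to $A_b$, **return** $X\cup\{a,b\}$
2. **return** "hereditary"

**Theorem 14.** *On a DAG with $e\ge1$ arcs, Algorithm 2 runs in $O(e^2(n+e))$ time and $O(n+e)$ space. It either correctly reports that the DAG is hereditary or returns an imperfect set of at most $2\beta$ nodes.*

*Proof.* Correctness and the size bound follow from Lemmas 6 and 7 and the proof of Theorem 12. There are at most $e^2$ iterations. We store $M(W)$ as a list of families, of total size at most $n+e$. Computing $X$ and searching for the path each scan every family at most once. □

## 4 CONDITIONING

We next allow conditioning, which is how selection bias is usually modeled. For disjoint sets $Z$ and $S$, let $p[Z\mid S]$ denote the independence model on $Z$ in which $X$ and $Y$ are independent given $T$ exactly when they are independent given $T\cup S$ in $p$.

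A *hole* is a chordless cycle with at least four nodes, and a graph without holes is *chordal*. Conditioning brings in the moral graphs of all ancestral sets. In the absence of w-structures, only $n$ of them need to be checked.

**Lemma 15.** *If $A$ has no w-structure and $M(\mathrm{An}(v))$ is chordal for every node $v$, then $M(W)$ is chordal for every ancestral set $W$.*

*Proof.* Let $W$ be a minimal ancestral set such that $M(W)$ has a hole $Q$. Let $s\in W$ be a node with no child in $W$. Its neighbors in $M(W)$ form a clique, so it is not on $Q$. By minimality, some edge $e_s$ of $Q$ lies in $F_s$ and in no other family of $W$. As $Q$ is a hole, $F_s$ contains no further node of $Q$.

The set $W$ is not of the form $\mathrm{An}(v)$, so there are two such nodes $a$ and $b$. Deleting the distinct edges $e_a$ and $e_b$ from $Q$ leaves two paths from $A_a$ to $A_b$. Both are paths of $M(W\setminus\{a,b\})$, and that graph has no edge between them. One of the paths has distinct ends $x\in A_a\setminus A_b$ and $y\in A_b\setminus A_a$. The other is then the bridge of a w-structure with base $W\setminus\{a,b\}$, a contradiction. □

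**Theorem 16.** *Under Assumption 1, the following are equivalent.*

1. *$p[Z\mid S]$ has a perfect map for all disjoint $Z$ and $S$.*
2. *$p[Z\mid S]$ has a perfect map for all disjoint $Z$ and $S$ with $|Z|=4$.*
3. *$A$ has no w-structure, and $M(\mathrm{An}(v))$ is chordal for every node $v$.*

*In particular, these properties can be tested in polynomial time.*

*Proof.* Statement 1 trivially implies statement 2. We show next that statement 2 implies statement 3.

Given a reduced w-structure, take $Z=\{x,a,b,y\}$ and $S=W\setminus(P\cup\{x,y\})$. In $p[Z\mid S]$, the nodes $x$ and $b$ are independent given $y$, and $y$ and $a$ are independent given $x$. A perfect map would join neither pair. Since $S$ avoids $P$, the argument of Lemma 7 rules this out.

Given a hole $Q$ of $M(\mathrm{An}(v))$, let $Z$ consist of four nodes of $Q$ and let $S=\mathrm{An}(v)\setminus Q$. The neighbors of $v$ form a clique, so $v\in S$. Hence all statements of $p[Z\mid S]$ are read from $M(\mathrm{An}(v))-S=Q$, and they are the separations of an undirected four-cycle. This model has no perfect map. Indeed, every acyclic orientation of the cycle has a v-structure, and its ends are d-connected given the other two nodes.

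Finally, assume statement 3, fix $S$, and let $U=\mathrm{An}(S)$. By Lemma 15, the graph $M(U)-S$ is chordal. It therefore has an acyclic orientation in which the parents of each node are pairwise adjacent (Lauritzen, 1996). Extend this orientation to a DAG $B$ on $N\setminus S$ by setting $B_v=A_v\setminus S$ for $v\notin U$.

Let $V$ be ancestral in $B$. Then $V\cup U$ is ancestral in $A$. Moreover, $M(V\cup U)-S$ is obtained from the moral graph of $V$ in $B$ by adding the nodes of $U\setminus(S\cup V)$ in a topological order of $B$, each joined to a clique. These additions change neither adjacency nor separation within $V$.

We use this observation twice. First, if $V$ is the set of ancestors of $T$ in $B$, then $V\cup U=\mathrm{An}(T\cup S)$. Hence $B$ is a perfect map of $p[N\setminus S\mid S]$.

Second, suppose that $B$ has a w-structure $(x,a,P,b,y)$ with base $V$. Both $a$ and $b$ have two nonadjacent parents, so they lie outside $U$. Then the same tuple is a w-structure of $A$ with base $V\cup U$, a contradiction. So $B$ is hereditary by Theorem 11, and statement 1 follows. □

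## 5 FROM GLOBAL TO LOCAL

A local learner may use only small subsets, and it may care only about one target. One might expect the corresponding questions to be easier than the one about all subsets and all edges. We show that both are NP-hard.

### 5.1 NETWORKS WITH TWO SINKS

The reductions use DAGs on $U\cup\{a,b\}$ in which $a$ and $b$ have no children, a directed path runs through all of $U$, and the last node $z$ of this path is a parent of both $a$ and $b$.

Let $Z$ contain $a$ and $b$. We call the components of $M(U)-Z$ *hidden components*. The set $Z$ is *linked* if some hidden component meets both $A_a$ and $A_b$. Let $V_a$ consist of the nodes of $Z\cap U$ that are in $A_a$ or are adjacent in $M(U)$ to a hidden component meeting $A_a$. Define $V_b$ likewise.

**Lemma 17.** *In such a DAG, a set $Z$ is imperfect if and only if it contains $a$ and $b$, it is linked, and neither of $V_a$ and $V_b$ contains the other. In that case there are exactly two inclusion optimal equivalence classes. The spurious edges of one join $b$ to $V_a\setminus V_b$, and those of the other join $a$ to $V_b\setminus V_a$.*

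*Proof.* The DAGs $A^1=A\cup\{ab\}$ and $A^2=A\cup\{ba\}$ each have a directed path through all nodes, so they are hereditary. Let $B^1$ and $B^2$ be DAGs on $Z$ that represent their d-separations within $Z$. Both contain $p[Z]$.

A statement that does not mention $b$ holds in $A^1$ if and only if it holds in $A$. So $Z$ is perfect if it omits $b$, and symmetrically if it omits $a$. Every w-structure of $A$ has the centers $a,b$ and the base $U$. Thus, by Theorem 11, $Z$ is also perfect if it contains both nodes but is not linked.

Let $Z$ be linked, and let $G$ be the result of eliminating $U\setminus Z$ from $M(U)$. Eliminating these nodes from the relevant moral graphs gives the following descriptions.

- A statement that mentions both $a$ and $b$ is read, in each of $A$, $A^1$ and $A^2$, from $G$ plus the clique $V_a\cup V_b\cup\{a,b\}$.
- A statement that mentions $b$ but not $a$ is read in $A$ from $G$ plus the clique $V_b\cup\{b\}$. In $A^1$, after eliminating $a$ too, it is read from $G$ plus the clique $V_a\cup V_b\cup\{b\}$.

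So $B^1$ is a perfect map if $V_a\subseteq V_b$. In general, its spurious edges at $b$ are those to $V_a\setminus V_b$. It has no other spurious edges, since the childless node $b$ can be dropped from any d-separating set. The symmetric claims hold for $B^2$.

Now let $B$ be any DAG that contains $p[Z]$, and suppose that $a$ precedes $b$ in a topological order of $B$. Consider the statement that a node is independent of its other predecessors given its parents in $B$. It either omits $b$ or mentions both $a$ and $b$, so it holds in $B^1$. Thus every d-separation of $B$ holds in $B^1$. If $b$ precedes $a$, the same is true with $B^2$.

If $V_a$ and $V_b$ are not nested, each of $B^1$ and $B^2$ has an edge that the other lacks. Hence they represent the two inclusion optimal classes, and there is no perfect map. □

Any undirected graph $\Gamma$ can be embedded in $M(U)$ as follows. Replace each vertex $v$ by a nonempty *block* $Q_v$ that carries a complete DAG. For each edge $\{u,v\}$, add an *edge node* whose parents include $Q_u\cup Q_v$. List the blocks and then the edge nodes, insert a *spacer node* after each item, and run a directed path through the whole list. The last spacer is $z$.

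We call the spacers and the edge nodes *auxiliary*. Their number $q$ does not depend on the block sizes. Two nonauxiliary nodes are adjacent in $M(U)$ exactly when their blocks are equal or correspond to adjacent vertices of $\Gamma$.

### 5.2 SMALL SUBSETS

**Theorem 18.** *Given a DAG and an integer $k'$, it is NP-hard to decide whether some set of at most $k'$ nodes is imperfect.*

*Proof.* We reduce from the following problem. Given a graph $\Gamma$ with terminals $s_1,s_2,s_3$ and an integer $k$, can the terminals be pairwise separated by deleting at most $k$ other vertices? The edge-deletion version is NP-complete (Dahlhaus et al., 1994). It reduces to this version by taking the line graph and joining a new terminal to the edges at each old terminal.

Embed $\Gamma$ as above and put $k'=k(q+5)+q+4$. Give the terminals blocks of size $k'+1$ and the other vertices blocks of size $q+5$. Let

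$$A_a=Q_{s_1}\cup Q_{s_3}\cup\{z\},\qquad A_b=Q_{s_2}\cup Q_{s_3}\cup\{z\}.$$

Suppose that at most $k$ vertices separate the terminals. Let $Z$ consist of their blocks, the auxiliary nodes, $a$, $b$, one node $x\in Q_{s_1}$ and one node $y\in Q_{s_2}$. Then $|Z|\le k'$, and $Z$ is linked through $Q_{s_3}$. The only hidden component adjacent to $x$ is that of $Q_{s_1}\setminus\{x\}$, which avoids $A_b$. So $x\in V_a\setminus V_b$, and likewise $y\in V_b\setminus V_a$. By Lemma 17, $Z$ is imperfect.

Conversely, let $Z$ be imperfect with $|Z|\le k'$. Each set $Q_{s_i}\setminus Z$ is nonempty and lies in one hidden component $D_i$. Every hidden component other than $D_1$ that meets $A_a$ also meets $A_b$. By Lemma 17, there is a node in $V_a\setminus V_b$. It lies in $Q_{s_1}$ or is adjacent to $D_1$, and the former implies the latter. Hence $D_1$ avoids $A_b$, so $D_1\ne D_2,D_3$. Symmetrically, $D_2\ne D_3$.

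Thus the vertices whose blocks lie inside $Z$ separate the terminals. There are at most $k$ of them, because $k'<(k+1)(q+5)$. □

### 5.3 A SINGLE TARGET

**Theorem 19.** *Given a DAG and a target $t$, it is NP-hard to decide whether, for some set $Z$, some inclusion optimal DAG for $p[Z]$ has a spurious edge at $t$.*

*Proof.* It is NP-complete to decide whether a graph has a hole through two given nonadjacent vertices $u$ and $v$ of degree two (Bienstock, 1991; Maffray and Trotignon, 2005). Subdividing the two edges at $u$ does not change the answer. After doing so, the neighbors $t,t'$ of $u$ and $s,s'$ of $v$ are four distinct vertices.

Form $\Gamma$ by deleting $u$ and $v$ and adding an isolated vertex $y$. The hole exists if and only if $\Gamma$ has two disjoint paths from $\{t,t'\}$ to $\{s,s'\}$ with no edge between them.

Embed $\Gamma$ with blocks of size one. Add arcs into $z$ from $t$ and from all other auxiliary nodes. In $M(U)$, this makes $t$ adjacent to every auxiliary node and adds no edge between vertices of $\Gamma$. Let $A_a$ consist of $s$, $s'$ and the auxiliary nodes. Let $A_b$ consist of $t'$, $y$ and the auxiliary nodes. By Lemma 17, the question is whether some imperfect set has $t$ in exactly one of $V_a$ and $V_b$.

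Suppose that the two paths exist, and hide exactly their nodes other than $t$. The path from $t'$ makes $Z$ linked. The node $t$ is not adjacent to that path. It is adjacent to the rest of its own path, which meets $A_a$ and avoids $A_b$. So $t\in V_a\setminus V_b$. All neighbors of $y$ in $M(U)$ are auxiliary, so $y\in V_b\setminus V_a$. Thus $Z$ is as required.

Conversely, let $Z$ be as required. All auxiliary nodes are in $Z$, since a hidden one would put $t$ in both $V_a$ and $V_b$. So the hidden components are connected subgraphs of $\Gamma$. A component $D$ that meets both parent sets must contain $t'$ and one of $s,s'$, and it cannot be adjacent to $t$. Since $t\in V_a\cup V_b$, the node $t$ is adjacent to another hidden component $D'$, which contains the other one of $s,s'$. The sets $D$ and $D'\cup\{t\}$ contain the two paths. □

The same reduction shows that it is NP-hard to decide whether the neighbors of $t$ returned by OPTIMALNETWORK can depend on the scoring criterion in the limit. In a positive instance, the criteria of Lemma 4 for $\{t,b\}$ and for $\{y,a\}$ select the two different classes of Lemma 17. In a negative instance, every criterion gives $t$ exactly the nodes that are inseparable from it.

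## 6 DISCUSSION

We have determined when the faithfulness assumption of score-based local learning is inherited by all subsets. It is inherited exactly when the network has no w-structure. Otherwise there is a subset, contained in two nodes and their Markov blankets, on which every criterion satisfying Assumption 2 produces a spurious edge in the limit.

The condition is restrictive, as the CHILD network shows. An analysis of a local learner should therefore either verify it, possibly in the relative form of Theorem 11, or allow for subsets without a perfect map. Our guarantee for SLL covers the neighbor phase under the condition of Corollary 13. We make no claim about the spouse phase or about finite samples.

Two questions remain open. The first is whether an imperfect set of at most $k$ nodes can be found in time $g(k)\,n^{O(1)}$ for some function $g$. The second concerns a stronger form of closure. A marginal model can have a perfect map and still impose inequality constraints (Evans, 2023), and it would be interesting to characterize the networks for which no marginal does.
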